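\documentclass[pagesize]{scrartcl}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Lin}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title{Sharp Memory Bounds for Certain Multidimensional Monotone Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone stopping problems of sum type are solved by a myopic rule that keeps track of all $m$ components. We determine how much is lost, as $m\to\infty$, if only $s$ bits about past observations may be stored. The components are independent, identically distributed and driven by point processes, and we impose moment and regularity conditions. For $s=o(\log m)$, no rule is asymptotically better than a deterministic time. For $\log_2m\le s=o(m)$, no rule is asymptotically better than one based on a single linear statistic, and the limiting regret is given by a projection formula. For $s/m\to\infty$ the regret vanishes. In the house-selling problem with standard exponential offers the three limits are $1/2$, $1/4$ and $0$. The result also applies to the monotone cases of the Poisson disorder problem and of the optimal investment problem.
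\end{abstract}

\section{Introduction}
Most explicit solutions in optimal stopping rest on a one-dimensional statistic which is updated as the observations come in. \cite{CI} found explicit solutions for several problems in which no such statistic is in sight. They observed that a sum of $m$ processes with non-increasing drifts is a monotone case problem in the sense of \cite{CRS}. The myopic rule, which stops when the total drift ceases to be positive, is then optimal. Their examples include the house-selling problem with vector offers, solved earlier by \cite{BF}, a Poisson disorder problem and an investment problem. They regard these problems as \emph{truly multidimensional}, but use the term informally, to say that no reduction to one dimension is known. This leaves open whether their solutions can be improved by replacing the $m$-dimensional state with something much smaller, perhaps at a negligible price.

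We answer this question for sums of many independent, identically distributed components. Since one real number can encode $m$ of them, we measure the size of a statistic in bits. A stopping rule sees the incoming observations, knows the time, and may randomize and compute without restriction, but it carries only $s$ bits from the past into the future. Let $R_m(s)$ be the smallest regret of such a rule, that is, its expected loss against the myopic rule. For $m$ houses with standard exponential offers and any fixed cost per period, we obtain
\begin{equation}\label{eq:intro}
\lim_{m\to\infty}R_m(s_m)=
\begin{cases}
1/2&\text{if }s_m=o(\log m),\\
1/4&\text{if }\log_2m\le s_m=o(m),\\
0&\text{if }s_m/m\to\infty.
\end{cases}
\end{equation}
The value $1/2$ is also the limiting regret of the best deterministic time, so it is all that can be gained by looking at the offers. One counter secures half of this gain. To secure any fixed part of the other half, the memory has to be proportional to $m$. By contrast, one bit suffices for exact optimality if there is only one house, or if recall is not allowed.

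Theorem \ref{thm:main} gives the same three regimes for all sum problems that satisfy conditions \eqref{A1}--\eqref{A4} below. The middle value is a constant times the squared distance of a component's drift from the linear functionals of its observations. We do not treat product problems, and we do not determine the exact regret at the two transitions.

Memory constraints in sequential problems have a long history, see \cite{HC} for testing, \cite{RS} for the secretary problem, and the survey \cite{BOS}. Recently, \cite{GCa,GCb} have studied memoryless and low-dimensional rules for rank-based selection. The results closest to ours come from the theory of data streams. \cite{BGW} proved that order $\log n$ bits are needed to compute the majority of $n$ random bits with high constant probability, see also \cite{BGL}. Proposition \ref{prop:log} is a version of this for Poisson processes, and the idea of adding up information over time scales is theirs. Linear lower bounds at the precision of the central limit theorem are known for counting distinct elements, see \cite{IW} and, for random data, \cite{W}, and for estimating a correlation, see \cite{HLPS}. These results give the memory or communication that a particular task requires. For sharp constants in a stopping problem we have to know exactly which part of an arbitrary sum is accessible with sublinear memory. We show that it is the linear part, a projection of the kind used by \cite{H}, and that this remains true for a class of observations with dependent increments.

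Section \ref{sec:memory} introduces the model and proves these facts about decisions with limited memory. In Section \ref{sec:regret} we derive the minimal regret. Section \ref{sec:ex} treats the house-selling, Poisson disorder and investment problems.

\section{Monotone Stopping Problems with Limited Memory}\label{sec:memory}
\subsection{The sum problem}
The observations are $m$ independent copies $\eta^1,\dots,\eta^m$, called streams, of a point process $\eta$ on $(0,\infty)\times\mathsf E$, where $\mathsf E$ is a Borel set of real numbers. A point $(t,z)$ is an observation $z$ made at time $t$. The law $P$ of $\eta$ does not depend on $m$. Let $\A_t$ be generated by the points of $\eta$ up to time $t$. Let $\F_t$ be generated by the points of all streams up to time $t$ and by an independent variable $U$, used for randomization.

To cover continuous and discrete time together, we let stopping times take values in $\T\cup\{\infty\}$, where
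\[\T=[0,\infty)\quad\text{or}\quad\T=\{0,1/N,2/N,\dots\}\ \text{ with }N=N_m,\ N/\sqrt m\to\infty.\]
The drift of one component is an adapted, right-continuous and non-increasing process $y_t=y_t(\eta)$ with finite fourth moments. It may depend on $m$, and in discrete time it is constant between the points of $\T$. With a fixed positive, bounded and continuous function $B$, the problem is to maximize
\[E\int_0^\tau B_tY_t\,dt,\qquad Y_t=\sum_{i=1}^my_t(\eta^i).\]
This is the form that the Doob(-Meyer) decomposition gives to the sum problems in \cite{CI}. In our examples it equals $EX_\tau-EX_0$ for the reward process $X$ and all integrable $\tau$.

The myopic rule $\tau^*=\inf\{t:Y_t\le0\}$ satisfies $\{\tau^*>t\}=\{Y_t>0\}$. Hence the regret of a stopping time $\tau$ is
\begin{equation}\label{eq:regret}
R(\tau)=\int_0^\infty B_t\big(EY_t^+-EY_t1_{\{\tau>t\}}\big)\,dt=\int_0^\infty B_t\,E|Y_t|1_{D_t}\,dt,
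\end{equation}
where $D_t$ is the symmetric difference of $\{\tau>t\}$ and $\{Y_t>0\}$.

\subsection{Linear statistics and assumptions}\label{subsec:ass}
Let $Q$ be the law of a Poisson process with intensity $du\,\nu(dz)$, where $\nu$ is $\sigma$-finite. A \emph{cell} is a set $(u,v]\times\mathsf E_0$ with $\nu(\mathsf E_0)<\infty$. The space of \emph{linear statistics} up to time $t$ is
\[\Lin_t=\Big\{a+\int_{(0,t]\times\mathsf E}g(u,z)\,\big(\eta(du,dz)-du\,\nu(dz)\big):a\in\mathbb R,\ g\in L^2(du\otimes\nu)\Big\}.\]
We use the Wiener--It\^o expansion, see \cite{LP}, Chapter 18. Every $q\in L^2(\A_t,Q)$ is an orthogonal sum $\sum_{n\ge0}I_n(g_n)$ of multiple integrals with symmetric kernels, and $E_Qq^2=\sum_nn!\int g_n^2$. Conditioning on the points in a time interval restricts the kernels to that interval. The terms with $n\le1$ form the projection on $\Lin_t$, and
\begin{equation}\label{eq:kernel}
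g_1(u,z)=E_Q\big(q(\eta\cup\{(u,z)\})-q(\eta)\big).
\end{equation}

We write $\|\cdot\|$ and $\|\cdot\|_4$ for the norms of $L^2(P)$ and $L^4(P)$, and $C$ for constants that do not depend on $m$. Our assumptions involve numbers $0<t^*<T$ and $b,\alpha>0$, a function $\bar y$, a random variable $y^*$ and a neighbourhood $J$ of $t^*$, none of which depends on $m$. As $m\to\infty$, we require
\begin{gather}
Ey_t=\bar y(t)+o(m^{-1/2})\text{ uniformly on }J,\qquad\bar y(t^*)=0,\quad\bar y'(t^*)=-b,\tag{A1}\label{A1}\\
\sup_{t\in J}\|y_t\|_4=O(1),\qquad\|y_{t_m}-y^*\|\to0\text{ whenever }t_m\to t^*,\tag{A2}\label{A2}\\
\int_0^{t^*}\|y_t\|_4\,dt=o(\sqrt m),\qquad\int_{t^*}^\infty B_t\,E(y_t-Ey_t)^4\,dt=O(1).\tag{A3}\label{A3}
\end{gather}
So the mean drift changes its sign at $t^*$, and the drift $y^*$ at that time is centered and $\A_{t^*}$-measurable. The last condition is automatic for $P=Q$:
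\begin{equation}\tag{A4}\label{A4}
\begin{gathered}
\alpha Q\le P\ll Q\text{ on }\A_T,\qquad\|\ell\|^2\le CE_Q\ell^2\text{ for all }\ell\in\Lin_T,\\
\|\eta(A)\|_4<\infty\text{ for all cells }A\subseteq(0,T]\times\mathsf E.
\end{gathered}
\end{equation}
It makes the norms of $L^2(P)$ and $L^2(Q)$ equivalent on $\Lin_T$. In particular, $\Lin_t$ is closed in $L^2(P)$ for $t\le T$.

\subsection{Stopping rules with limited memory}
We say that a stopping time $\tau$ \emph{uses $s$ bits} if for each $u\in\T$ there is an $\F_u$-measurable variable $M_u$, with at most $2^s$ values, such that for all $t\ge u$ the indicator $1_{\{\tau>t\}}$ is a measurable function of $M_u$, $U$ and the points of the streams in $(u,t]$. We put
\[R_m(s)=\inf\{R(\tau):\tau\text{ uses }s\text{ bits}\}.\]
This includes every rule carried out by an automaton with at most $2^s$ states, even if its transitions are random and depend on time. The rule knows which stream each observation belongs to. It is not told the current states of the components, since the cost of keeping track of them is what we want to measure.

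Similarly, an \emph{$s$-bit decision on $[0,t]$} is an $\F_t$-measurable $\delta\in\{0,1\}$ which, for each $u\in\T\cap[0,t]$, is a measurable function of such a variable $M_u$, of $U$ and of the points in $(u,t]$. If $\tau$ uses $s$ bits and $t'\le t$, then $\delta=1_{\{\tau>t'\}}$ is an $(s+1)$-bit decision on $[0,t]$, as we may take $M_u=\delta$ for $u>t'$.

\subsection{What a decision with limited memory can detect}
Fix $t\in(0,T]$. For a centered $\psi\in L^2(\A_t,P)$ let
\[\widehat\psi=\frac1{\sqrt m}\sum_{i=1}^m\psi(\eta^i).\]
Every decision satisfies
\begin{equation}\label{eq:trivial}
|E\delta\widehat\psi|\le\|\psi\|.
\end{equation}
Given a sequence $(s_m)$, we call $\psi$ \emph{invisible} if $\sup_\delta|E\delta\widehat\psi|\to0$ as $m\to\infty$, where $\delta$ runs through the $s_m$-bit decisions on $[0,t]$. By \eqref{eq:trivial}, the invisible functions form a closed subspace. In proving invisibility we may condition on $U$, so we treat $U$ as constant. Entropy and mutual information, with natural logarithms, are denoted by $\mathrm H$ and $\mathrm I$.

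\subsubsection{Sublinear memory}
To detect an interaction between two time intervals, one has to remember something about the individual streams. This leads to the following result.

\begin{proposition}\label{prop:lin}
Let $P=Q$ and $s_m=o(m)$. Then every $q\in L^2(\A_t,Q)$ orthogonal to $\Lin_t$ is invisible.
\end{proposition}

\begin{proof}
For a partition $0=u_0<\dots<u_k=t$, let $\mathcal B_j$ be generated by the points of $\eta$ in $(u_{j-1},u_j]$. These $\sigma$-fields are independent, so $\Pi=\sum_jE(\,\cdot\,|\mathcal B_j)$ is an orthogonal projection on the space of centered variables. The expansion of $q$ starts with $n=2$. Writing $v_1,v_2$ for the first two time arguments of $g_n$, we get
\[\|\Pi q\|^2\le\sum_{n\ge2}n!\int g_n^2\,1_{\{|v_1-v_2|\le\max_j(u_j-u_{j-1})\}}.\]
By dominated convergence this tends to $0$ with the mesh of the partition.

Fix $\epsilon>0$. For all large $m$ we can thus choose a partition with $u_0,\dots,u_{k-1}\in\T$ and $\|\Pi q\|\le\epsilon$, where $k$ is bounded in $m$. Choose also a bounded centered $q'\in L^2(\A_t,Q)$ with $\|q-q'\|\le\epsilon$. Then $\|\Pi q'\|\le2\epsilon$ and
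\[q'=\Pi q'+\sum_{j=1}^kh_j,\qquad h_j=E(q'|\A_{u_j})-E(q'|\A_{u_{j-1}})-E(q'|\mathcal B_j).\]

Fix $j$ and write $h_j=h(\omega,\chi)$, where $\omega$ and $\chi$ are the points of $\eta$ in $(0,u_{j-1}]$ and in $(u_{j-1},u_j]$. We have $\|h\|_\infty\le3\|q'\|_\infty$ and
\begin{equation}\label{eq:degenerate}
E(h|\omega)=0,\qquad E(h|\chi)=0.
\end{equation}
Let $\delta$ be an $s_m$-bit decision and $M=M_{u_{j-1}}$. Then $\delta$ is a function of $M$, of $\chi^1,\dots,\chi^m$, and of later points, which are independent of $\F_{u_j}$. Therefore
\[E\,\delta\sum_ih(\omega^i,\chi^i)=E\,\delta\sum_i\bar h_i,\qquad\bar h_i=\int h(w,\chi^i)\,P(\omega^i\in dw|M).\]
Given $M$, the $\bar h_i$ are independent, and they are centered by the first identity in \eqref{eq:degenerate}. By the second identity, we may subtract $P(\omega^i\in dw)$ from the conditional law in $\bar h_i$. Pinsker's inequality then gives $E\bar h_i^2\le2\|h\|_\infty^2\mathrm I(\omega^i;M)$. Since the $\omega^i$ are independent, $\sum_i\mathrm I(\omega^i;M)\le\mathrm H(M)\le s_m$. So
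\[E\Big(\sum_i\bar h_i\Big)^2\le2\|h\|_\infty^2s_m.\]
Summing over $j$ and using \eqref{eq:trivial} for $q-q'$ and $\Pi q'$, we arrive at
\[|E\delta\widehat q|\le3\epsilon+3k\|q'\|_\infty\sqrt{2s_m/m}.\]
Now let $m\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsubsection{Sublogarithmic memory}
To detect a linear statistic, one has to store some information on each of about $\log m$ time scales.

\begin{proposition}\label{prop:log}
Let $P=Q$ and $s_m=o(\log m)$. Then every centered $q\in L^2(\A_t,Q)$ is invisible.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:lin}, linearity and approximation, we may assume that $q=I_1(g)$, where $|g|\le1$ and $g$ vanishes outside a cell $(0,t]\times\mathsf E_0$. Let $\delta$ be an $s_m$-bit decision. In this proof we take $\F_v$ and $M_v$ to be trivial for $v\le0$, and put $\F_v=\F_t$ and $M_v=\delta$ for $v>t$. Consider the martingales
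\[\xi_v=E(\widehat q\,|\F_v),\qquad\delta_v=E(\delta|\F_v).\]
For $v\in\T$, the variable $\delta_v$ is a function of $M_v$, because later points are independent of $\F_v$. The increment $\xi_v-\xi_u$ depends only on the points in $(u,v]$. The exponential formula for Poisson processes and the bound $e^x-1-x\le x^2$ for $|x|\le1$ yield, with $C=\nu(\mathsf E_0)$,
\begin{equation}\label{eq:mgf}
\log Ee^{\theta(\xi_v-\xi_u)}\le C\theta^2(v-u)\quad\text{for }|\theta|\le\sqrt m.
\end{equation}

For large $m$ choose $h_0\in\T\cap[m^{-1/2},2m^{-1/2}]$ and put $n=\lfloor\frac12\log_2m\rfloor$. Let $h$ be one of the $n$ numbers $h_0,2h_0,4h_0,\dots,2^{n-1}h_0$, so that $h\le1$. Fix $\epsilon\in(0,1]$, and for $v\in h_0\Z$ let
\[\Delta_v=\xi_{v-h}-\xi_{v-2h},\qquad\theta_v=\frac\epsilon h(\delta_v-\delta_{v-2h}).\]
Then $|\theta_v|\le\sqrt m$, and $\theta_v$ is determined by $M_v$ and $\F_{v-2h}$.

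Recall the entropy inequality $\int f\,d\mu'\le D(\mu'\|\mu)+\log\int e^f\,d\mu$, where $D$ is the relative entropy. We apply it to $f=\theta_v\Delta_v$, with $\mu$ the law of the points in $(v-2h,v-h]\cap(0,t]$ and $\mu'$ their conditional law given $M_v$ and $\F_{v-2h}$. Taking expectations and using \eqref{eq:mgf},
\[\frac\epsilon hE\delta\Delta_v=E\theta_v\Delta_v\le\mathrm H(M_v|\F_{v-2h})-\mathrm H(M_v|\F_{v-h})+\frac{C\epsilon^2}hE(\delta_v-\delta_{v-2h})^2.\]
We multiply by $h_0$ and sum over $v\in h_0\Z$. Since
\[h_0\sum_v\Delta_v=h\,\widehat q,\qquad h_0\sum_vE(\delta_v-\delta_{v-2h})^2=2h\operatorname{Var}\delta\le\frac h2,\]
this gives
\[\epsilon\,E\delta\widehat q\le h_0\sum_v\big(\mathrm H(M_v|\F_{v-2h})-\mathrm H(M_v|\F_{v-h})\big)+\frac{C\epsilon^2}2.\]
Only $v\in(0,t+2)$ contribute to the sum. Now we average over the $n$ values of $h$. For each $v$ the entropy differences telescope to at most $\mathrm H(M_v)\le s_m+1$. Hence
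\[E\delta\widehat q\le\frac{(t+2)(s_m+1)}{\epsilon n}+\frac{C\epsilon}2.\]
The same bound holds for $-q$. Let $m\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsubsection{Observations with dependent increments}
Both proofs use the independence of past and future, which fails in the disorder problem. Under \eqref{A4}, however, a positive fraction of the streams may be treated as Poisson streams.

\begin{proposition}\label{prop:general}
Assume \eqref{A4} and let $\psi\in L^2(\A_t,P)$.
\begin{enumerate}[(i)]
\item If $s_m=o(\log m)$ and $\psi$ is centered, then $\psi$ is invisible.
\item If $s_m=o(m)$ and $\psi$ is orthogonal to $\Lin_t$ in $L^2(P)$, then $\psi$ is invisible.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\K$ be the space of constants in case (i), and $\K=\Lin_t$ in case (ii). Let $\Lambda\ge\alpha$ be the density of $P$ with respect to $Q$ on $\A_t$. For $q\in L^2(\A_t,Q)$ and $f\in L^2(\A_t,P)$, we have $q/\Lambda\in L^2(P)$, $f\in L^2(Q)$ and $E_P(fq/\Lambda)=E_Q(fq)$. So the orthogonal complement in $L^2(\A_t,P)$ of
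\[\{q/\Lambda:q\in L^2(\A_t,Q)\text{ is orthogonal to }\K\text{ in }L^2(Q)\}\]
is $\K$. This subspace is therefore dense in the orthogonal complement of $\K$, and it suffices to consider its elements $\psi=q/\Lambda$.

Assuming $\alpha<1$ without loss of generality, write $P=\alpha Q+(1-\alpha)P'$ on $\A_t$. Let a random set $\mathcal I$ contain each index independently with probability $\alpha$. Draw $\eta^i$ from $Q$ if $i\in\mathcal I$, and from $P'$ otherwise. Since $\psi\,dP=q\,dQ$, we have $E\delta q(\eta^i)1_{\{i\in\mathcal I\}}=\alpha E\delta\psi(\eta^i)$, and so
\[E\delta\widehat\psi=\frac1\alpha E\Big(\delta\frac1{\sqrt m}\sum_{i\in\mathcal I}q(\eta^i)\Big).\]
Condition on $\mathcal I$ and on the streams outside $\mathcal I$. Then $\delta$ is an $s_m$-bit decision for $|\mathcal I|$ Poisson streams. We add $m-|\mathcal I|$ independent Poisson streams which $\delta$ ignores. Including them in the sum does not change the expectation, as $E_Qq=0$. By Proposition \ref{prop:log} or \ref{prop:lin}, the conditional expectation tends to $0$, uniformly in $\delta$ and in the conditioning.
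\end{proof}

\section{The Minimal Regret in Multidimensional Sum Problems}\label{sec:regret}
We can now determine the price of limited memory. It depends on the problem through the three numbers
\[K=\frac{B_{t^*}}{2b},\qquad\sigma=\|y^*\|,\qquad d=\inf_{\ell\in\Lin_{t^*}}\|y^*-\ell\|.\]

\begin{theorem}\label{thm:main}
Assume \eqref{A1}--\eqref{A4}. Then, as $m\to\infty$:
\begin{enumerate}[(i)]
\item If $s_m=o(\log m)$, then $R_m(s_m)\to K\sigma^2$. This limit is attained by deterministic times.
\item If $\log_2m\le s_m=o(m)$, then $R_m(s_m)\to Kd^2$.
\item If $s_m/m\to\infty$, then $R_m(s_m)\to0$. If $d>0$, then $\limsup_mR_m(\rho m)<Kd^2$ for every $\rho>0$.
\end{enumerate}
\end{theorem}

The regret arises at times within order $m^{-1/2}$ of $t^*$. We therefore substitute
\[t_m(x)=t^*+x/\sqrt m,\qquad W_m(x)=Y_{t_m(x)}/\sqrt m\]
in \eqref{eq:regret}, which turns $Y_t\,dt$ into $W_m(x)\,dx$. By \eqref{A1}, \eqref{A2} and independence, for each fixed $x$
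\begin{equation}\label{eq:W}
W_m(x)-(\widehat{y^*}-bx)\to0\quad\text{in }L^2.
\end{equation}

\subsection{The lower bounds}
\begin{proof}[Proof of the lower bounds in (i) and (ii)]
Let $\tau_m$ use $s_m$ bits, and fix $t\in(t^*,T]$. In case (i) put $\varphi=0$. In case (ii) let $\varphi$ be the projection of $y^*$ on $\Lin_t$ in $L^2(P)$, which is centered. In both cases $y^*-\varphi$ is invisible for the sequence $(s_m+1)$, by Proposition \ref{prop:general}.

Fix $x$. For large $m$, the indicator $\delta_m=1_{\{\tau_m>t_m(x)\}}$ is an $(s_m+1)$-bit decision on $[0,t]$. With \eqref{eq:W} we obtain
\[EW_m(x)\delta_m=E(\widehat\varphi-bx)\delta_m+o(1)\le E(\widehat\varphi-bx)^++o(1).\]
Let $G_0$ be standard normal. The central limit theorem and boundedness in $L^2$ give
\[\liminf_m\big(EW_m(x)^+-EW_m(x)\delta_m\big)\ge E(\sigma G_0-bx)^+-E(\|\varphi\|G_0-bx)^+.\]
For $a\ge0$ we have, by symmetry,
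\[\int_{\mathbb R}\big(E(aG_0-bx)^+-(-bx)^+\big)\,dx=2\int_0^\infty E(aG_0-bx)^+\,dx=\frac{a^2}{2b}.\]
The integrand in \eqref{eq:regret} is non-negative, so Fatou's lemma yields
\[\liminf_mR(\tau_m)\ge K(\sigma^2-\|\varphi\|^2)=K\|y^*-\varphi\|^2.\]
This settles (i). In case (ii) let $t\downarrow t^*$. The closed spaces $\Lin_t$ decrease to $\Lin_{t^*}$, since a linear statistic determines its kernel. Hence $\|y^*-\varphi\|\to d$.
\end{proof}

\subsection{The upper bounds}
We first compute the regret of a rule that stops close to $t^*$. Let $\beta>0$ be so small that $[t^*-\beta,t^*+\beta]\subseteq J\cap(0,T]$ and that $|\bar y(t)+b(t-t^*)|\le b|t-t^*|/2$ on this interval.

\begin{proposition}\label{prop:upper}
Assume \eqref{A1}--\eqref{A3}. Let $\tau_m$ be stopping times with $|\tau_m-t^*|\le\beta$, and put $\zeta_m=\sqrt m(\tau_m-t^*)$. Suppose that $P(|\zeta_m|\ge x)\le Cx^{-4}$ for $x\ge1$, and that $(\widehat{y^*},\zeta_m)$ converges in distribution to $(G,\zeta)$. Then
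\[R(\tau_m)\to K\,E(G-b\zeta)^2.\]
\end{proposition}

\begin{proof}
By independence,
\begin{equation}\label{eq:fourth}
E(Y_t-EY_t)^4\le3m^2E(y_t-Ey_t)^4.
\end{equation}
For large $m$ we have $EY_{t^*-\beta}\ge mb\beta/4$ and $EY_{t^*+\beta}\le-mb\beta/4$.

For $t<t^*-\beta$, the event $D_t$ is contained in $\{Y_{t^*-\beta}\le0\}$, which has probability $O(m^{-2})$ by \eqref{eq:fourth}. H\"older's inequality gives $E|Y_t|1_{D_t}\le Cm^{-1/2}\|y_t\|_4$. For $t>t^*+\beta$,
\[E|Y_t|1_{D_t}=EY_t^+\le\frac{E(Y_t-EY_t)^4}{|EY_t|^3}\le\frac CmE(y_t-Ey_t)^4.\]
By \eqref{A3}, both ranges contribute $o(1)$ to \eqref{eq:regret}. There remains
\[\int_{|x|\le\beta\sqrt m}B_{t_m(x)}\,E|W_m(x)|1_{D_{t_m(x)}}\,dx.\]
In this range $\|W_m(x)\|_4\le C(1+|x|)$. For $x\ge1$ and large $m$ we have $EW_m(x)\le-bx/4$, so that
\[P(D_{t_m(x)})\le P(W_m(x)>0)+P(\zeta_m>x)\le Cx^{-4}.\]
The case $x\le-1$ is symmetric. By H\"older's inequality, the integrand is at most $C(1+|x|)^{-2}$.

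If $x$ is not an atom of $\zeta$, then by \eqref{eq:W} and uniform integrability the integrand converges to
\[B_{t^*}E|G-bx|1_{\{x\text{ lies between }\zeta\text{ and }G/b\}}.\]
The integral of this over $x$ is $KE(G-b\zeta)^2$, and dominated convergence proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
For (i), stop at the first point of $\T$ at or after $t^*$. This rule uses $0$ bits, and Proposition \ref{prop:upper} applies with $\zeta=0$.

For (ii), consider a centered statistic
\[\varphi=a+\frac1n\sum_{j=1}^kn_j\,\eta(A_j),\]
with integers $n\ge1$ and $n_j$, and with cells $A_j$ that end strictly before $t^*$. These statistics are dense among the centered elements of $\Lin_{t^*}$, so $\|y^*-\varphi\|$ can be made arbitrarily close to $d$. Decrease $\beta$ so that all $A_j$ end before $t^*-\beta$.

Our rule accumulates the integer $\Gamma=\sum_{i,j}n_j\eta^i(A_j)$ modulo $m$, which takes $\log_2m$ bits. At time $t^*-\beta$ it picks an integer $\Gamma'$ in the stored residue class that is closest to $E\Gamma$, and puts $V=(\Gamma'-E\Gamma)/n$. Then
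\[|V|\le\Big|\sum_i\varphi(\eta^i)\Big|,\qquad P\Big(V=\sum_i\varphi(\eta^i)\Big)\to1,\]
because $\Gamma'=\Gamma$ whenever $|\Gamma-E\Gamma|<m/2$. The rule truncates $t^*+V/(bm)$ to the interval $[t^*-\beta,t^*+\beta/2]$ and stops at the first point of $\T$ at or after this time. This stopping time is a function of the counter, which no longer changes after $t^*-\beta$, so no further memory is used. We have $b\zeta_m-\widehat\varphi\to0$ in probability, and $E\zeta_m^4$ is bounded by \eqref{A4}. By the central limit theorem and Proposition \ref{prop:upper}, the regret tends to $K\|y^*-\varphi\|^2$. This proves (ii).

For (iii), consider a centered function $\psi$ of finitely many truncated counts $\min\{\eta(A),l\}$, for cells $A$ that end strictly before $t^*$. Such counts generate $\A_{t^*}$ up to null sets, so $\|y^*-\psi\|$ can be made arbitrarily small. The counts needed for $\psi$ can be maintained with some number $k_\psi\ge1$ of bits per stream.

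Given $\rho>0$, let $p=\min\{1,\rho/(2k_\psi)\}$. We maintain these counts for the first $\lfloor pm\rfloor$ streams, and run the above counter on the others. For large $m$ this takes at most $\rho m$ bits. We add $\sum_{i\le pm}\psi(\eta^i)$ to $V$ and stop as before, decreasing $\beta$ if necessary. By Proposition \ref{prop:upper}, the regret tends to
\[K\big(p\|y^*-\psi\|^2+(1-p)\|y^*-\varphi\|^2\big).\]
For $\rho\ge2k_\psi$ this equals $K\|y^*-\psi\|^2$, which proves the first claim of (iii). For the second, choose $\psi$ with $\|y^*-\psi\|<d$, and then $\varphi$ with $\|y^*-\varphi\|$ sufficiently close to $d$.
\end{proof}

\begin{remark}\label{rem:truly}
Let $d>0$. For each $\epsilon>0$ there is a $\rho>0$ with $R_m(\rho m)\ge Kd^2-\epsilon$ for all large $m$, since otherwise a diagonal sequence would contradict (ii). In particular, the myopic rule needs memory at least proportional to $m$. Moreover, a recursive statistic with $o(m/\log m)$ coordinates, each stored with $O(\log m)$ bits, is asymptotically no better than one with a single coordinate. In this sense, $d>0$ is the criterion for such a sum problem to be truly multidimensional.
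\end{remark}

\section{Examples}\label{sec:ex}
\subsection{The multidimensional house-selling problem}
\subsubsection{Exponential offers in discrete time}
Let the offers $Z^i_n$ be independent and standard exponential, let $c>0$ be fixed, and put
\[X_n=\sum_{i=1}^mS^i_n-cn,\qquad S_n^i=\max\{0,Z^i_1,\dots,Z^i_n\}.\]
This is the problem with recall in \cite{BF} and \cite{CI}, Section 4.1. Its drift is $\sum_ie^{-S^i_n}-c$.

To bring it into our setting, let $N=m/c$ and let period $k$ be the time interval $((k-1)/N,k/N]$. Take $P=Q$, with $\nu$ the Lebesgue measure on $(0,\infty)$. If $w_k$ is the smallest observation of $\eta$ in period $k$, then
\[Z_k=-\log(1-e^{-w_k/N})\]
defines independent standard exponential offers. Given the offers, the rest of $\eta$ can be simulated from $U$, period by period. So $R_m(s)$ is the same whether the rules observe the streams or only the offers.

On this time scale $B=1$ and $y_t=Ne^{-S_{\lfloor Nt\rfloor}}-1$. Since $e^{-S_n}$ is the minimum of $n$ uniform variables (and equals $1$ for $n=0$),
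\[Ey_t=\frac N{\lfloor Nt\rfloor+1}-1,\qquad E(y_t+1)^4\le24\min\{N,1/t\}^4.\]
This gives \eqref{A1} with $\bar y(t)=1/t-1$ and $t^*=b=1$, and it gives \eqref{A3}. Let $w$ be the smallest observation up to time $1$, a standard exponential variable. For $t_m\to1$ we have $y_{t_m}\to w-1$ almost surely, so the moment bound yields \eqref{A2} with $y^*=w-1$.

Thus $K=1/2$ and $\sigma^2=1$. By \eqref{eq:kernel}, the projection of $y^*$ on $\Lin_1$ has kernel $-E(w-z)^+=-e^{-z}$. Hence
\[d^2=1-\int_0^\infty e^{-2z}\,dz=\frac12,\]
and Theorem \ref{thm:main} gives \eqref{eq:intro}.

\begin{remark}
The value $1/4$ is attained by a simple rule based on a random walk. Give each offer $Z$ the score $(1-e^{-Z})^N$, and stop when the total score of all offers for all houses reaches $m$, with stopping restricted to the periods between $(1-\beta)N$ and $(1+\beta)N$.

Indeed, the score of $Z_k$ is $e^{-w_k}$ and has mean $1/(N+1)$. The sum $\sum_{k\le Nt}e^{-w_k}$ is dominated by $\int_{(0,t]\times\mathsf E}e^{-z}\,d\eta$, which has all moments, and for bounded $t$ their means differ by $O(1/N)$. So the non-increasing process $1-\sum_{k\le Nt}e^{-w_k}$ satisfies \eqref{A1} and \eqref{A2}, with $t^*=b=1$ and with the projection $\varphi$ of $y^*$ as its limit. Applying \eqref{eq:W} and \eqref{eq:fourth} to this process shows that $\zeta_m-\widehat\varphi\to0$ in probability and that $P(|\zeta_m|\ge x)\le Cx^{-4}$. Proposition \ref{prop:upper} gives the limiting regret $Kd^2=1/4$.
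\end{remark}

\subsubsection{General offers in continuous time}
Now let each house receive offers at rate $1$. Their law $\nu$ is that of a variable $Z\ge0$ with finite variance, and the reward is $\sum_i(S^i_t-ct)$ with $0<c<EZ$. With $p(z)=P(Z>z)$ we have $B=1$ and
\[y_t=f(S_t)-c,\qquad f(x)=\int_x^\infty p(z)\,dz,\qquad\bar y(t)=\int_0^\infty p(z)e^{-tp(z)}\,dz-c.\]
The function $\bar y$ has a unique zero $t^*$, and $b=\int_0^\infty p^2e^{-t^*p}\,dz$. The process $y$ is bounded and almost surely continuous at $t^*$. Furthermore, $f^2\le pEZ^2$ and $P(p(S_t)>x)\le e^{-tx}$, so that $Ef(S_t)^4=O(t^{-2})$. Thus all assumptions hold.

Abbreviate $p=p(z)$ and $p'=p(z')$. The events $\{S_{t^*}\le z\}$ and $\{S_{t^*}\le z'\}$ have covariance $e^{-t^*(p+p')}(e^{t^*(p\wedge p')}-1)$. By \eqref{eq:kernel}, the linear part of $y^*$ has kernel $g_1(u,x)=-\int_0^xpe^{-t^*p}\,dz$. Subtracting $t^*\int g_1^2\,d\nu$ from the variance of $y^*$, we find
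\[d^2=\int_0^\infty\!\!\int_0^\infty pp'e^{-t^*(p+p')}\big(e^{t^*(p\wedge p')}-1-t^*(p\wedge p')\big)\,dz\,dz'>0.\]
So for every such offer distribution the problem is truly multidimensional in the sense of Remark \ref{rem:truly}.

\subsection{The multidimensional Poisson disorder problem}
Here each stream is a counting process whose intensity changes from $\mu_0>0$ to $\mu_1$ at its own unobservable time $\vartheta$, which is exponential with parameter $\lambda$. Stopping at $t$ costs $1_{\{\vartheta\ge t\}}+c(t-\vartheta)^+$ per stream, where $c>0$. With the posterior probability $\pi_t=P(\vartheta\le t|\A_t)$, the negative cost has drift
\[y_t=\lambda-(c+\lambda)\pi_t,\qquad B=1.\]
We assume $\lambda\ge\mu_1-\mu_0>0$. Then $y$ is non-increasing, see \cite{PS} and \cite{CI}, Section 4.3.

We have $\bar y(t)=(c+\lambda)e^{-\lambda t}-c$, so $t^*=\lambda^{-1}\log(1+\lambda/c)$ and $b=\lambda c$. The process $\pi$ is bounded and almost surely continuous at $t^*$, and $E(\pi_t-E\pi_t)^4\le E(1-\pi_t)=e^{-\lambda t}$. This gives \eqref{A1}--\eqref{A3}.

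For \eqref{A4}, let $\mathsf E$ be a single point and $Q$ the Poisson law with rate $\mu_0$. The event $\{\vartheta>T\}$ shows that $P\ge e^{-\lambda T}Q$ on $\A_T$. Given $\vartheta$, the stream is Poisson with an intensity between $\mu_0$ and $\mu_1$. This implies $P\ll Q$ on $\A_T$, the moment condition, and
\[E\Big(\int_0^Tg\,(d\eta-\mu_0du)\Big)^2\le\big(\mu_1+(\mu_1-\mu_0)^2T\big)\int_0^Tg^2\,du.\]

Theorem \ref{thm:main} therefore applies with $K=1/(2\lambda c)$, and its three limits are distinct. Indeed, the covariance of $\pi_{t^*}$ with the number of points up to $t^*$ is
\[(\mu_1-\mu_0)\operatorname{Cov}\big(1_{\{\vartheta\le t^*\}},(t^*-\vartheta)^+\big)>0,\]
so $d<\sigma$. A non-constant linear statistic is infinitely divisible under $Q$, hence unbounded, whereas $y^*$ is bounded and non-constant. So $d>0$.

The middle limit has an interpretation in terms of filtering. Let $v_{\mathrm{lin}}$ be the mean square error of the best linear estimate of $1_{\{\vartheta\le t^*\}}$, and let $v_{\mathrm{opt}}=E\pi_{t^*}(1-\pi_{t^*})$ be that of the best estimate. By Pythagoras' theorem,
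\[Kd^2=\frac{(c+\lambda)^2}{2\lambda c}\,(v_{\mathrm{lin}}-v_{\mathrm{opt}}).\]
The counters that approach this value use only the superposition of the $m$ counting processes. With $\log_2m\le s_m=o(m)$ bits, it is thus asymptotically of no use to know which component an event comes from.

\subsection{Optimal investment problem for negative subordinators}
Let $L^1,\dots,L^m$ be independent copies of a negative subordinator $L$ with jump measure $\nu\ne0$. For $r,x>0$ consider the reward
\[X_t=e^{-rt}\sum_{i=1}^m\big(1-xe^{L^i_t}\big).\]
This is $m$ times the reward in \cite{CI}, Section 4.4, with initial costs $x/m$. The streams are the jumps of the $L^i$, so $P=Q$. With
\[\gamma=-\log Ee^{L_1},\qquad\kappa=\int(1-e^z)^2\,\nu(dz),\]
we have $B_t=e^{-rt}$ and $y_t=x(r+\gamma)e^{L_t}-r$. We assume $x(r+\gamma)>r$, since otherwise immediate stopping is optimal. As $y$ is bounded and $B$ is integrable, all assumptions hold, with
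\[t^*=\frac1\gamma\log\frac{x(r+\gamma)}r,\qquad b=r\gamma,\qquad y^*=r\big(e^{L_{t^*}+\gamma t^*}-1\big).\]
The exponential formula gives $\sigma^2=r^2(e^{\kappa t^*}-1)$, and \eqref{eq:kernel} gives the kernel $r(e^z-1)$. So the best linear statistic adds up the relative jumps of all cost factors, and
\[K\sigma^2=\frac{re^{-rt^*}}{2\gamma}\big(e^{\kappa t^*}-1\big),\qquad Kd^2=\frac{re^{-rt^*}}{2\gamma}\big(e^{\kappa t^*}-1-\kappa t^*\big).\]
In the limit, rules with $\log_2m\le s_m=o(m)$ bits recover exactly the fraction $\kappa t^*/(e^{\kappa t^*}-1)$ of the advantage of the myopic rule over a deterministic investment date. This fraction is arbitrarily small when the initial costs are high.

\end{document}
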